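\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sos}{\psi_{\mathrm{sos}}}
\newcommand{\ex}{\psi_{\mathrm{exact}}}

\begin{document}

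\title{Matrix Completion against an Unrestricted Adversary:\\
Noise-Level Recovery outside a Proportional Number\\ of Rows and Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of a $d\times d$ matrix of rank $r$ when an adversary may overwrite any $\eps$ fraction of the $n$ sampled entries, with no limit per row or column. The known error bounds for this model scale with the size of the entries and do not vanish with the noise. We show that this loss can be confined, in polynomial time, to a proportional number of rows and columns. Let $n\ge d\log d$ and let $\rho=\eps+rd/n$ be below a constant. Suppose that the singular subspaces satisfy a certified $L_4$--$L_2$ norm equivalence, as they do for subGaussian factors of rank up to $\sqrt d$. Then, outside an $O(\rho)$ fraction of the rows and columns, our estimator has root mean square error $O(\sigma\sqrt\rho)$, where $\sigma$ is the first absolute moment of the symmetric noise. The constants do not depend on the rank, the condition number or the size of the entries. Both orders are optimal. For rank polynomially larger than $\sqrt d$, a planted sparse vector assumption implies that efficient estimators must give up a fraction of order $\sqrt\eps$.
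\end{abstract}

\noindent\textbf{MSC:} 62G35, 62G05.\quad
\textbf{Keywords:} Matrix completion, robustness, Huber loss, convergence rate.

\tableofcontents

\section{Introduction}
\label{sec:intro}

Recovering a low rank matrix from a few of its entries is a basic problem of high-dimensional statistics. Exact recovery was established in \cite{CR}, and noisy observations were treated in \cite{KoLT,NW} and many later works.

This paper concerns observations that are also contaminated by an adversary:
\begin{align}
\label{model}
y_k=B^*[e_k]+\xi_k+\theta_k,\qquad k=1,\dots,n.
\end{align}
Here $B^*\in\R^{d_1\times d_2}$ has rank at most $r$, the position $e_k=(i_k,j_k)$ is uniformly random, $B^*[e_k]$ is the entry at that position, and $\xi_k$ is random noise. After seeing everything else, the adversary gives arbitrary values to $o=\eps n$ of the $\theta_k$ and sets the others to zero. Put $d=\max(d_1,d_2)$, and write $|M|=\|M\|_{\mathrm F}/\sqrt{d_1d_2}$ for the root mean square of the entries of $M$.

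Earlier work on \eqref{model} assumes that the entries of $B^*$ are bounded by a known number $a$. Following \cite{KLT}, Thompson \cite{Tho} obtained, for subGaussian noise of level $\sigma$,
\begin{align}
\label{old}
|\hat B-B^*|\lesssim(a+\sigma)\left(\sqrt{\frac{rd\log d}{n}}+\sqrt{\eps\log\frac1\eps}\right).
\end{align}
Sasai and Fujisawa \cite{SF} analysed the Huber loss with a nuclear norm penalty. They reduced the dependence on $\eps$ to $\sqrt\eps\log^{1/4}(1/\eps)$ for subGaussian noise, and obtained $\eps^{\alpha/(2+2\alpha)}$ for noise with $\alpha\ge2$ moments.

The same paper proves a much stronger kind of result for matrix compressed sensing. There, $n\gtrsim rd$ measurements suffice, a constant $\eps$ is tolerated at every rank, the noise needs one moment, and the error is \emph{proportional to the noise level}. In matrix completion, by contrast, an error of order $a\sqrt\eps$ remains even without noise. This is unavoidable, because the adversary can overwrite every sample in $\eps d_1$ rows. That attack, however, says nothing about the other rows. We ask whether the loss of these few rows and columns is the only obstacle to a guarantee like the one for compressed sensing.

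Call rows and columns \emph{lines}. Let $D_S$ be the coordinate projection onto an index set $S$, and let $\nu(S)$ be the fraction of the indices that lie in $S$. The error outside a $\gamma$ fraction of the lines is
\begin{align}
\err_\gamma(M)=\min\bigl\{|D_IMD_J|\,:\,\nu(I^c)\le\gamma,\ \nu(J^c)\le\gamma\bigr\}.
\end{align}
Under a moment condition on the singular subspaces of $B^*$, we construct a polynomial time estimator such that, with high probability,
\begin{align}
\label{new}
\err_{C\rho}(\hat B-B^*)\le C\sigma\sqrt\rho,\qquad \rho=\eps+\frac{rd}{n},
\end{align}
whenever $\rho\le c$ and $n\ge d\log d$. The constants depend only on the moment condition. In particular, without noise, $O(d(r+\log d))$ samples of which a constant fraction is arbitrary suffice to recover $99\%$ of the lines to any desired precision. To our knowledge, no earlier efficient estimator for \eqref{model} has an error proportional to the noise at a contamination level independent of the rank.

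Section \ref{sec:res} states \eqref{new} precisely, together with matching lower bounds and a computational limit on the rank. Section \ref{sec:rel} discusses earlier work and the ideas that we borrow. Section \ref{sec:key} presents the statements from which \eqref{new} follows. The Appendix contains the proofs.

\section{Results}
\label{sec:res}

\subsection{Flat subspaces}
\label{sec:flat}

For a vector or a matrix, $|\cdot|_p$ is the $p$-th root of the \emph{average} of the $p$-th powers of the absolute entries. Thus $|M|=|M|_2$, and we write $(M,W)=\tr(M^\top W)/(d_1d_2)$ for the corresponding inner product. The operator norm and the nuclear norm are $\|\cdot\|_\op$ and $\|\cdot\|_*$. The orthogonal projection onto a subspace $U$ is $P_U$. Throughout, $d\ge3$ and $q\in(2,4]$. The main case is $q=4$.

\begin{definition}[Flatness and certificates]
\label{def:flat}
A subspace $U\subset\R^D$ is \emph{$\kappa$-flat} if $|u|_q\le\kappa|u|_2$ for all $u\in U$. A \emph{certificate} is a norm $\psi$ on $\R^{D\times D}$, given for each $D$, such that
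\begin{align}
\label{cert}
|Xv|_q\le\psi(X)|v|_2,\qquad \psi(D_SXM)\le\psi(X)\|M\|_\op
\end{align}
for all $X,M,v,S$. The subspace $U$ is \emph{certified $\kappa$-flat} if $\psi(P_U)\le\kappa$.
\end{definition}

The smallest certificate is $\ex(X)=\max_{v\ne0}|Xv|_q/|v|_2$, for which no efficient algorithm is known. For $q=4$ we use its semidefinite relaxation from \cite{BBH},
\begin{align}
\label{sos}
\sos(X)=\max_{\pE}\bigl(\pE\,|Xv|_4^4\bigr)^{1/4}.
\end{align}
The maximum is over linear functionals $\pE$ on quartic forms in $v$ that are nonnegative on squares of quadratic forms and satisfy $\pE|v|_2^4\le1$. This is a semidefinite program of polynomial size.

\begin{proposition}
\label{p:examples}
The function $\sos$ is a certificate for $q=4$. For an $r$-dimensional subspace $U\subset\R^D$, the following hold with a numerical constant $C$.
\begin{itemize}
\item[(i)] If the diagonal entries of $P_U$ are at most $\mu r/D$, then $\sos(P_U)\le(\mu r)^{1/4}$.
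\item[(ii)] Let $U$ be the column space of a $D\times r$ matrix whose rows are independent copies of a centered vector $x$ with invertible covariance. Suppose that $\|\langle x,v\rangle\|_{\psi_2}\le\Lambda(\E\langle x,v\rangle^2)^{1/2}$ for all $v$, with $\Lambda$ fixed. If $r\le\sqrt D$, then $\sos(P_U)\le C\Lambda$ with probability tending to one as $D\to\infty$.
\item[(iii)] If $U$ is uniformly random and $r\le D^{2/q}$, then $\ex(P_U)\le C$ with probability tending to one.
\end{itemize}
\end{proposition}

The condition on $x$ in (ii) is the one that \cite{SF} imposes on the design in compressed sensing. Here it is imposed on the factors of $B^*$.

\subsection{Adversarial matrix completion at the noise level}
\label{sec:upper}

\begin{assumption}
\label{a:main}
For given numbers $\sigma>0$ and $\rho>0$:
\begin{itemize}
\item[(i)] the pairs $(e_k,\xi_k)$ are i.i.d., $e_k$ is uniform, and $n\ge d\log d$;
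\item[(ii)] given $e_k$, the law of $\xi_k$ is symmetric, with first absolute moment at most $\sigma$;
\item[(iii)] $B^*$ has rank at most $r$, and
\begin{align}
\label{budget}
\frac1n\sum_{k=1}^n\min\left\{1,\frac{\theta_k^2}{\sigma^2}\right\}+\frac{rd}{n}\le\rho.
\end{align}
\end{itemize}
\end{assumption}

Condition \eqref{budget} holds with $\rho=\eps+rd/n$ when there are $\eps n$ outliers. It also admits small dense perturbations. The model of \cite{SF} attaches a random sign to each mask matrix. Multiplying $y_k$ by that sign gives \eqref{model}, and the noise becomes symmetric whenever the sign is independent of the position and the noise. Our $B^*$ is $\sqrt{d_1d_2}$ times theirs.

Let $H_\tau(x)=x^2/2$ for $|x|\le\tau$ and $H_\tau(x)=\tau|x|-\tau^2/2$ otherwise. Let $h_\tau=H_\tau'$, and let $E_k$ be the indicator matrix of $e_k$. Writing $W_i$ for the $i$-th row of $W$, define
\begin{align}
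\cM&=\bigl\{M:\ |M|\le1,\ \|M\|_*\le\sqrt{5rd_1d_2}\bigr\},\\
\cW&=\Bigl\{W\in\cM:\ \frac1{d_1}\sum_i|W_i|_2^q\le(2\kappa)^q\Bigr\},\qquad
\|M\|_\cW=\max_{W\in\cW}(M,W).
\end{align}

\paragraph{The estimator.}
The inputs are $r,\kappa,\rho,\sigma$ and any upper bound $\eta_0\ge|B^*|$. The number $\delta>0$ is a small constant. Start from $L=0$ and $\eta=\eta_0$. Repeat the following \emph{pass} as long as $\tau:=\delta^4\eta/\sqrt\rho$ is at least $2\sigma/\delta^2$.
\begin{enumerate}
\item \emph{Gradient step.} Put $Z=L+R$, where $R=\frac{d_1d_2}{n}\sum_kh_\tau(y_k-L[e_k])E_k$.
\item \emph{Subspace step.} For a set $A$ of columns, let $\mathcal X(A)$ be the compact convex set of those $x\in[0,1]^A$ for which some symmetric $Q=D_AQD_A$ satisfies
\begin{align}
\label{program}
Q\succeq0,\quad \tr\,Q\le r,\quad \psi(Q)\le2\kappa,\quad
\bigl\|Z\bigl(D_A-\diag(x)-Q\bigr)\bigr\|_\cW\le\delta\eta.
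\end{align}
Here $\diag(x)$ is extended by zeros outside $A$. Begin with $A=\{1,\dots,d_2\}$ and $x=0$. Replace $x$ by its Euclidean projection onto $\mathcal X(A)$. If some coordinates of $x$ exceed $1/4$, delete them from $A$ and from $x$, and project again. When none does, take a corresponding $Q$. Let $V'$ be the span of the eigenvectors of $Q+\diag(x)$ with eigenvalue at least $1/2$.
\item \emph{Refitting step.} Replace each row $L_i$ by a minimizer of $\sum_{k:\,i_k=i}H_\tau(y_k-v_{j_k})$ over $v\in V'$ with $|v|_2\le3\sqrt d\,\eta_0$.
\item Halve $\eta$, and transpose $L$ and the data.
\end{enumerate}
The output $\hat B$ is the final $L$ in the original orientation. If some $\mathcal X(A)$ is empty, the procedure stops at once.

\begin{theorem}
\label{t:main}
For every $q\in(2,4]$ and $\kappa\ge1$ there are $\delta,c,C>0$ with the following property. Suppose that Assumption \ref{a:main} holds with $\rho\le c$, and that the column space and the row space of $B^*$ are certified $\kappa$-flat. Let $T=\log_2\bigl(2+\eta_0/(\sigma\sqrt\rho)\bigr)$. Then the estimator makes at most $T$ passes, and with probability at least $1-(T+2)d^{-10}$ it has rank at most $4r$ and satisfies
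\begin{align}
\label{mainbound}
\err_{C\rho}(\hat B-B^*)\le C\sigma\sqrt\rho.
\end{align}
The event depends on neither $B^*$ nor $(\theta_k)$, so both may be chosen after the sample is seen. For $q=4$, the constants $C$ and $1/c$ are polynomial in $\kappa$.
\end{theorem}

\begin{remark}[Computation]
A pass solves $O(d)$ convex programs. With $\psi=\sos$, their constraints have polynomial time separation oracles, so the ellipsoid method applies. We follow the usual convention of treating such programs as solved exactly. The running time is then polynomial in $n$, $d$ and $T$, with an exponent independent of $r$. We have not optimized the constants, and we do not claim that the method is practical.
\end{remark}

\begin{remark}[No noise]
If $\xi_k=0$ and there are $\eps n$ outliers, every $\sigma>0$ is admissible, and the probability is at least $1-3d^{-10}$ whatever $T$ is. The error outside $O(\rho d)$ lines then halves with each pass. This also covers a fully observed matrix with an $\eps$ fraction of wrong entries in arbitrary places: sampling $rd/\eps+d\log d$ of its entries recovers all but an $O(\eps)$ fraction of the lines.
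\end{remark}

\begin{remark}[Some flatness is necessary]
Let $d_1=d_2=d$, and suppose that the column space of $B^*$ contains a vector $u$ with exactly $\sqrt\eps\,d$ nonzero coordinates. For a set $S$ of $\sqrt\eps\,d$ columns, the matrix $B^*+u\one_S^\top$ also has rank at most $r$. It differs from $B^*$ in an $\eps$ fraction of the entries, yet $\sqrt\eps\,d$ lines must be deleted to make the two agree.
\end{remark}

\subsection{Adversarial completion of bounded matrices}

The sampling inequality behind Theorem \ref{t:main} also sharpens the analysis of the estimator of \cite{SF}. Flatness is not needed for this.

\begin{theorem}
\label{t:bounded}
Suppose that Assumption \ref{a:main} holds and that the entries of $B^*$ lie in $[-a,a]$. Let $\tau=4(a+\sigma)$ and $\lambda=C'\tau\sqrt{\rho/(rd_1d_2)}$, where $C'$ is a suitable numerical constant. Let $\tilde B$ minimize
\[
\frac1n\sum_{k=1}^nH_\tau(y_k-B[e_k])+\lambda\|B\|_*
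\]
over matrices with entries in $[-a,a]$. Then $|\tilde B-B^*|\le C(a+\sigma)\sqrt\rho$ with probability at least $1-2d^{-10}$, where $C$ is numerical.
\end{theorem}

\begin{remark}
Sasai and Fujisawa ask whether heavy tails and outliers can be handled together under weaker side conditions. Theorem \ref{t:bounded} does so with one moment, and it removes the logarithms and the tail dependent exponent. Symmetry is used only through $\E[h_\tau(\xi_k)\mid e_k]=0$, which is their centering assumption. For flat matrices, Theorem \ref{t:main} shows that the term $a\sqrt\rho$ can be confined to an $O(\rho)$ fraction of the lines.
\end{remark}

\subsection{Lower bounds}

In this subsection $d_1=d_2=d$. Let $\mathcal F_r$ be the set of matrices of rank at most $r$ whose column and row spaces are certified $\kappa_0$-flat for $\sos$, where $\kappa_0$ is a large numerical constant.

\begin{theorem}
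\label{t:lower}
There is a numerical constant $c>0$ such that the following holds for all large $d$. Let $r\le\sqrt d$, $n\le d^2/4$ and $\rho=\eps+rd/n\le1$.
\begin{itemize}
\item[(a)] For any positions $e_1,\dots,e_n$ there are $B,B'\in\mathcal F_r$ such that $B[e_k]\ne B'[e_k]$ for at most $\eps n$ indices $k$, and $\err_{\rho/20}(B-B')>0$. Hence, even without noise, no estimator keeps $\err_{\rho/40}(\hat B-B^*)$ bounded simultaneously for all $B^*\in\mathcal F_r$.
\item[(b)] Let the noise be $N(0,\sigma^2)$ and let $\rho\le\gamma\le c$. For every estimator there are $B^*\in\mathcal F_r$ and an adversary with at most $\eps n$ outliers such that, with probability at least $c$,
\[
\err_\gamma(\hat B-B^*)\ge c\,\sigma\left(\sqrt{\frac{rd}{n}}+\frac{\eps}{\sqrt\gamma}\right).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $\gamma$ of order $\rho$, the bound in (b) has order $\sigma\sqrt\rho$. Thus both the number of exceptional lines and the error in Theorem \ref{t:main} are optimal up to constants. In (a) the matrices depend on the positions, as Theorem \ref{t:main} permits. We do not claim that an $rd/n$ fraction of the lines must be lost when $B^*$ is fixed in advance.
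\end{remark}

The limit $r\le\sqrt d$ in Proposition \ref{p:examples}(ii) reflects a computational barrier. Our evidence is conditional on the following assumption, which is supported by the low-degree lower bound of Mao and Wein \cite{MW}.

\begin{assumption}[Planted sparse vector]
\label{a:psv}
Fix any $p\in(0,1)$ and $\alpha\in(1/2,1)$, and let $r=\lfloor d^\alpha\rfloor$. Let $G\in\R^{2d\times r}$ be standard Gaussian. Let $z\in\R^{2d}$ have i.i.d.\ entries that are $N(0,1/p)$ with probability $p$ and zero otherwise. Let $O$ be a uniformly random orthogonal matrix of order $r+1$, with $G,z,O$ independent. Then no randomized polynomial time test distinguishes $[G,z]O$ from a standard Gaussian matrix with error probabilities tending to zero.
\end{assumption}

\begin{theorem}
\label{t:hard}
Fix $\alpha\in(1/2,1)$ and then a sufficiently small $\eps>0$. Let $B^*=G_1G_2^\top$, where $G_1,G_2$ are independent standard Gaussian $d\times\lfloor d^\alpha\rfloor$ matrices. Let $n=d^2$ and $\xi_k=0$, and allow $\eps n$ outliers.
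\begin{itemize}
\item[(a)] With $\psi=\ex$, our estimator attains $\err_{C\eps}(\hat B-B^*)\le1/20$ with probability tending to one, where $C$ depends only on $\alpha$.
\item[(b)] Under Assumption \ref{a:psv}, no polynomial time estimator attains $\err_{c\sqrt\eps}(\hat B-B^*)\le1/20$ with probability tending to one against every adversary. Here $c>0$ is numerical.
\end{itemize}
\end{theorem}

\section{Related works}
\label{sec:rel}

\subsection{Matrix completion with outliers}

The papers \cite{KLT,Tho,SF} allow outliers in arbitrary places, and their errors scale with the entry bound $a$. Exact recovery has been proved under restrictions on the places of the outliers.
\begin{itemize}
\item A constant fraction is tolerated when the places are random \cite{CLMW,Li}.
\item Adversarial places are tolerated under a limit on every row and every column. For $\mu$-incoherent matrices, the admissible fraction per line is at most of order $1/(\mu r)$ \cite{CSPW,HKZ,NNS,CGJ,WW}.
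\item Entire columns may be corrupted when the other columns are clean \cite{CXCS}.
\end{itemize}
The adversary in \eqref{model} may destroy rows, destroy columns and corrupt a constant fraction of every other line at the same time. Entrywise $\ell_0$ approximation \cite{BKW} also allows arbitrary places, but it reads the whole matrix and its approximation factor grows with $r$.

\subsection{Matrix completion without outliers}

Recent work has brought the sample size for incoherent matrices to $O(\mu rd\log d)$ \cite{Har}; see \cite{CLY} for nonconvex methods. Wang and Fan \cite{WF} obtain an error proportional to a heavy-tailed noise level, with a sample size that depends on the condition number and is superlinear in $r$.

The closest work in spirit is that of Kelner, Li, Liu, Sidford and Tian \cite{KLL}. They complete $99\%$ of the lines of an arbitrary low rank matrix from about $dr^{1+o(1)}$ entries, allowing bounded noise but no gross outliers. We take from them the goal of recovering most lines, and the plan of alternating a descent step that gives up some lines with a regression that restores them.

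\subsection{Origins of the tools}

The relaxation \eqref{sos} is from \cite{BBH}, and certified moment bounds are a standard tool in robust regression \cite{KKM}. The transfer from Gaussian to subGaussian rows in Proposition \ref{p:examples} follows \cite{DHPT}. Charging deleted good points to bad ones is the principle of filtering \cite{DKK}. Decreasing thresholds appear in \cite{NNS}, and alternating regressions in \cite{JNS}. Bounding a Lipschitz loss through the Rademacher complexity of the nuclear norm ball goes back to \cite{SS}. The use of the Huber loss, and the split into a deterministic theorem and sampling inequalities, follow \cite{SF}.

\section{Main theorem and key propositions}
\label{sec:key}

From here on, $U$ and $V$ are the column space and the row space of $B^*$.

\subsection{Main theorem}

Define the contaminated empirical loss and its clean population version by
\begin{align}
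\hL_\tau(M)&=\frac1n\sum_{k=1}^n\bigl\{H_\tau(\xi_k+\theta_k+M[e_k])-H_\tau(\xi_k+\theta_k)\bigr\},\\
\cL_\tau(M)&=\frac1{d_1d_2}\sum_{i,j}\ell_{ij}(M_{ij}),\qquad
\ell_{ij}(x)=\E\bigl[H_\tau(\xi_1+x)-H_\tau(\xi_1)\mid e_1=(i,j)\bigr].
\end{align}
We have $\ell_{ij}'(x)=\E[h_\tau(\xi_1+x)\mid e_1=(i,j)]$. Symmetry and Markov's inequality show that
\begin{align}
\label{ell}
\begin{gathered}
\ell_{ij}(0)=\ell_{ij}'(0)=0,\qquad \ell_{ij}'\text{ is nondecreasing and $1$-Lipschitz},\\
\ell_{ij}'\text{ has slope at least }1-2\sigma/\tau\text{ on }[-\tau/2,\tau/2].
\end{gathered}
\end{align}
The sample enters the analysis only through two inequalities, in which $C_1$ is the numerical constant of Proposition \ref{p:sampling} below:
\begin{align}
\label{S1}
\frac1n\sum_{k=1}^n\bigl|M[e_k]\bigr|&\le|M|_1+C_1\sqrt\rho&&\text{for all }M\in\cM,\\
\label{S2}
\bigl|\hL_\tau(M)-\cL_\tau(M)\bigr|&\le C_1\tau s\sqrt\rho&&\text{for all }M\in s\cM.
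\end{align}

\begin{theorem}
\label{t:det}
Let $U$ and $V$ be certified $\kappa$-flat and of dimension at most $r$. Let $\delta$ be sufficiently small in terms of $\kappa$ and $q$, and put $K=\delta^{-4/(q-2)}$ and $\beta=K^2\delta^{-8}\rho$. Suppose that $K\beta^{1/2-1/q}\le\delta^2$, that \eqref{S1} holds, and that \eqref{ell} and \eqref{S2} hold with $s=2\eta$ in every pass. Then $\hat B$ has rank at most $4r$ and
\[
\err_{34\beta}(\hat B-B^*)\le2\delta^{-6}\sigma\sqrt\rho.
\]
\end{theorem}

With these choices, every pass satisfies
\begin{align}
\label{param}
\tau\sqrt\rho=\delta^4\eta,\qquad \tau=\frac{K\eta}{\sqrt\beta},\qquad
\tau\beta^{1-1/q}\le\delta^2\eta,\qquad \frac{2\sigma}{\tau}\le\delta^2.
\end{align}
The first relation makes the outliers and the sampling error negligible at scale $\eta$. The second keeps the loss nearly quadratic on all but an $O(\beta)$ fraction of the lines. By the third and flatness, the remaining lines have little effect on the others.

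\subsection{The three steps of a pass}

\begin{definition}
The matrix $L$ is \emph{$\eta$-good} for $B^*$ if its column space is $8\kappa$-flat and of dimension at most $4r$, and there are sets $I,J$ with
\[
\nu(I^c)\le34\beta,\qquad \nu(J^c)\le\beta,\qquad |D_I(B^*-L)D_J|\le\eta.
\]
\end{definition}

The estimator does not know $I$ and $J$, and the error outside $I\times J$ may be far larger than $\eta$. The next three propositions concern a pass that starts from an $\eta$-good $L$, under the hypotheses of Theorem \ref{t:det}. The first two steps reduce the error but give up more lines. The third step brings the fraction of exceptional rows back to $\beta$, so that the losses do not accumulate.

\begin{proposition}
\label{p:grad}
There are sets $I_1,J_1$ with $\nu(I_1^c)\le35\beta$ and $\nu(J_1^c)\le2\beta$ such that $\Theta=D_{I_1}(B^*-L)D_{J_1}$ satisfies
\[
|\Theta|\le\eta,\qquad \|RD_{J_1}-\Theta\|_\cW\le C\delta^2\eta,
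\]
where $C$ depends only on $\kappa$ and $q$.
\end{proposition}

\begin{proposition}
\label{p:sub}
The subspace step never meets an empty set $\mathcal X(A)$. Its output $V'$ is $8\kappa$-flat and has dimension at most $4r$. There are a set $J'$ with $\nu(J'^c)\le34\beta$ and a matrix $F$, with columns in $U$ and rows in $V'$, such that $|(B^*-F)D_{J'}|\le6\delta\eta$.
\end{proposition}

\begin{proposition}
\label{p:refit}
Let $L^+$ be the output of the refitting step. There is a set $I'$ with $\nu(I'^c)\le\beta$ and $|D_{I'}(F-L^+)|\le\eta/4$.
\end{proposition}

\subsection{The sampling inequalities}

\begin{proposition}
\label{p:sampling}
There is a numerical constant $C_1$ with the following property. Suppose that Assumption \ref{a:main} holds, and fix $N$ pairs $(\tau,s)$ with $\tau\ge\sigma$ and $s>0$. Then \eqref{S1} fails with probability at most $d^{-10}$. With probability at least $1-(N+1)d^{-10}$, inequality \eqref{S2} holds for all $N$ pairs and all $(\theta_k)$ satisfying \eqref{budget}.
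\end{proposition}

\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Structure of the appendix}

Section \ref{app:det} proves Theorem \ref{t:det} and uses no randomness. Section \ref{app:tools} proves Propositions \ref{p:sampling} and \ref{p:examples}. Sections \ref{app:main}--\ref{app:hard} prove the four theorems of Section \ref{sec:res}. The letters $C$ and $c$ denote positive constants that may differ between occurrences.

\section{Deterministic arguments}
\label{app:det}

In this section $C$ depends only on $\kappa$ and $q$, and never on $\delta$. For $q=4$ it is at most polynomial in $\kappa$. Each use of the smallness of $\delta$ follows from a condition of the form $C\delta\le1$. The set $\cM$ is convex and symmetric. It is closed under multiplication by contractions on either side, and it contains every $M$ with rank at most $5r$ and $|M|\le1$.

\subsection{Consequences of flatness}

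\begin{lemma}
\label{l:restrict}
Let $Y$ be a $\kappa'$-flat subspace with $\kappa'\le8\kappa$, and let $\nu(S^c)\le35\beta$. Then, for $u\in Y$,
\[
|D_{S^c}u|_2\le C\delta^2|u|_2,\qquad |u|_2\le2|D_Su|_2.
\]
Moreover, $D_SY$ is $2\kappa'$-flat and $\psi(P_{D_SY})\le2\psi(P_Y)$.
\end{lemma}
\begin{proof}
H\"older's inequality gives $|D_{S^c}u|_2\le(35\beta)^{1/2-1/q}|u|_q\le C\delta^2|u|_2$. This is at most $|u|_2/2$, which yields the second inequality and the flatness of $D_SY$. Hence $D_S:Y\to D_SY$ has an inverse $\mathcal E$ of norm at most $2$. Since $P_{D_SY}=D_SP_Y(\mathcal EP_{D_SY})$, the last claim follows from \eqref{cert}.
\end{proof}

\begin{lemma}
\label{l:tail}
Suppose that $|M|\le\eta$, that the columns of $M$ lie in a $16\kappa$-flat subspace, and that each column has $|\cdot|_2$ norm at most $\eta/\sqrt\beta$. Then $|M|_q^q\le C\delta^4\tau^{q-2}\eta^2$. The same holds with rows in place of columns.
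\end{lemma}
\begin{proof}
Each column $u$ satisfies $|u|_q^q\le(16\kappa)^q(\eta/\sqrt\beta)^{q-2}|u|_2^2$. By \eqref{param}, $(\eta/\sqrt\beta)^{q-2}=(\tau/K)^{q-2}=\delta^4\tau^{q-2}$. Now average over the columns.
\end{proof}

\begin{lemma}
\label{l:W}
We have $\|M\|_\cW\le|M|$ and $\|M\Gamma\|_\cW\le\|M\|_\cW\|\Gamma\|_\op$. If $P$ is the orthogonal projection onto a $2\kappa$-flat subspace of $\R^{d_1}$ of dimension at most $r$, then $|PM|\le\|M\|_\cW$.
\end{lemma}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality. The second holds because $\cW$ is closed under right multiplication by contractions. For the third, assume $PM\ne0$ and let $W=PM/|PM|\in\cM$, with columns $W^j$. The triangle inequality in $L_{q/2}$ gives
\[
\Bigl(\frac1{d_1}\sum_i|W_i|_2^q\Bigr)^{2/q}\le\frac1{d_2}\sum_j|W^j|_q^2\le(2\kappa)^2.
\]
Thus $W\in\cW$, and $(M,W)=|PM|$.
\end{proof}

\subsection{Proof of Proposition \ref{p:grad}}

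\emph{Choice of the sets.} Let $U'$ be the column space of $L$, and put
\[
\Theta_0=D_I(B^*-L)D_J,\qquad \Theta_1=P_{D_IU'}\Theta_0,\qquad \Theta_2=\Theta_0-\Theta_1.
\]
Then $|\Theta_1|,|\Theta_2|\le\eta$. The columns of $\Theta_1$ lie in $D_IU'$. Since $P_{D_IU'}$ fixes $D_IL$, we have $\Theta_2=(\mathrm{Id}-P_{D_IU'})D_IB^*D_J$, so the rows of $\Theta_2$ lie in $D_JV$. Both subspaces are $16\kappa$-flat by Lemma \ref{l:restrict}. This decomposition involves no singular values, which is why no condition number appears.

Obtain $J_1$ from $J$ by deleting the columns on which $\Theta_1$ has $|\cdot|_2$ norm above $\eta/\sqrt\beta$. Obtain $I_1$ from $I$ by deleting the rows on which $\Theta_2$ does. By Markov's inequality, each deletion removes a fraction at most $\beta$. Clearly $\Theta=D_{I_1}\Theta_0D_{J_1}$ has $|\Theta|\le\eta$. Lemma \ref{l:tail} applies to $\Theta_1D_{J_1}$ and to $D_{I_1}\Theta_2$, so
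\[
\frac1{d_1d_2}\sum_{i,j}\Theta_{ij}^2\,\one\{|\Theta_{ij}|>\tau/2\}\le(2/\tau)^{q-2}|\Theta|_q^q\le C\delta^4\eta^2.
\]
By \eqref{ell} and \eqref{param}, $|\ell_{ij}'(x)-x|$ is at most $\delta^2|x|$ for $|x|\le\tau/2$, and at most $|x|$ for all $x$. The matrix $\ell'(\Theta)=(\ell_{ij}'(\Theta_{ij}))$ therefore satisfies
\begin{align}
\label{linear}
|\ell'(\Theta)-\Theta|\le C\delta^2\eta.
\end{align}

Fix $W\in\cW$, and put $W'=D_{I_1}WD_{J_1}$ and $W''=D_{I_1^c}WD_{J_1}$. Both belong to $\cM$, and
\begin{align}
\label{split}
(RD_{J_1}-\Theta,W)=(R-\Theta,W')+(R,W'').
\end{align}

\emph{The retained rows.} If $e_k\in I_1\times J_1$, then $y_k-L[e_k]=\xi_k+\theta_k+\Theta[e_k]$. Hence $(R,W')$ is the derivative at $t=0$ of the convex function $t\mapsto\hL_\tau(\Theta+tW')$. Take $t=\delta^2\eta$. Since $\Theta$ has rank at most $5r$, both $\Theta$ and $\Theta+tW'$ lie in $2\eta\cM$. Convexity, \eqref{S2}, \eqref{param} and \eqref{ell} give
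\begin{align*}
(R,W')&\le\frac{\hL_\tau(\Theta+tW')-\hL_\tau(\Theta)}{t}
\le\frac{\cL_\tau(\Theta+tW')-\cL_\tau(\Theta)+C\delta^4\eta^2}{t}\\
&\le(\ell'(\Theta),W')+\frac t2+C\delta^2\eta.
\end{align*}
By \eqref{linear}, $(R-\Theta,W')\le C\delta^2\eta$.

\emph{The other rows.} H\"older's inequality and the definition of $\cW$ give
\[
|W''|_1\le\frac1{d_1}\sum_{i\notin I_1}|W_i|_2\le2\kappa(35\beta)^{1-1/q}.
\]
Using $|h_\tau|\le\tau$, \eqref{S1} and \eqref{param}, we get $(R,W'')\le\tau(C\beta^{1-1/q}+C_1\sqrt\rho)\le C\delta^2\eta$. Substituting both bounds in \eqref{split} finishes the proof. \qed

\subsection{Proof of Proposition \ref{p:sub}}

\emph{Feasibility.} Suppose that $A$ omits at most $32\beta d_2$ elements of $J_1$. We claim that the indicator $x^*$ of $A\setminus J_1$ lies in $\mathcal X(A)$.

Put $S=A\cap J_1$, so that $\nu(S^c)\le34\beta$, and let $Q^*=P_{D_SV}$. By Lemma \ref{l:restrict}, $Q^*$ satisfies the first three constraints of \eqref{program}. The matrix $M^*=D_A-\diag(x^*)-Q^*=D_S-Q^*$ is an orthogonal projection with $M^*=D_{J_1}M^*$ and $B^*M^*=0$. Hence $\Theta M^*=-D_{I_1}LM^*$, and
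\[
ZM^*=(RD_{J_1}-\Theta)M^*+D_{I_1^c}LM^*.
\]
The columns of $LM^*$ lie in an $8\kappa$-flat subspace. Lemma \ref{l:restrict} thus gives
\[
|D_{I_1^c}LM^*|\le C\delta^2|D_{I_1}LM^*|=C\delta^2|\Theta M^*|\le C\delta^2\eta.
\]
By Proposition \ref{p:grad} and Lemma \ref{l:W}, $\|ZM^*\|_\cW\le C\delta^2\eta\le\delta\eta$. This proves the claim.

\emph{Few columns of $J_1$ are deleted.} Consider the potential
\[
\Phi=\sum_{j\in A}\bigl(x_j-\one\{j\notin J_1\}\bigr)^2.
\]
Initially $\Phi\le2\beta d_2$. A projection onto a closed convex set containing $x^*$ does not increase $\Phi$. Neither does a deletion, and deleting an element of $J_1$ lowers $\Phi$ by more than $1/16$. Since $\Phi\ge0$, induction over the rounds shows that at most $32\beta d_2$ elements of $J_1$ are ever deleted, and that the claim applies in every round. For the final $A$, put $J'=A\cap J_1$. Then $\nu(J'^c)\le34\beta$.

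\emph{The subspace $V'$.} Let $\bar Q=Q+\diag(x)$, where now $0\le x_j\le1/4$. For $v\in V'$ we have $v^\top Qv\ge v^\top v/4$. Since $Q\succeq0$ and $\tr\,Q\le r$, it follows that $\dim V'\le4r$.

Let $f$ be the smallest number for which $V'$ is $f$-flat. Each $v\in V'$ equals $\bar Qw$ for some $w\in V'$ with $|w|_2\le2|v|_2$. Therefore
\[
|v|_q\le|Qw|_q+\tfrac14|w|_q\le(4\kappa+f/2)|v|_2,
\]
which gives $f\le8\kappa$.

\emph{The matrix $F$.} Let $P=P_{D_{I_1}U}$. Lemma \ref{l:W} applies to $P$ by Lemma \ref{l:restrict}. Since $PB^*=D_{I_1}B^*$ and $P=PD_{I_1}$,
\begin{align}
\label{near1}
|(PZ-D_{I_1}B^*)D_{J_1}|=|P(RD_{J_1}-\Theta)|\le C\delta^2\eta\le\delta\eta.
\end{align}
On the orthogonal complement of $V'$ in $\R^A$, the eigenvalues of $D_A-\bar Q$ exceed $1/2$. Hence $D_A-P_{V'}=(D_A-\bar Q)\Gamma$ for some $\Gamma$ with $\|\Gamma\|_\op\le2$. Lemma \ref{l:W} and \eqref{program} give
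\begin{align}
\label{near2}
|PZD_A-PZP_{V'}|\le2\delta\eta.
\end{align}
By Lemma \ref{l:restrict}, there is a unique $F$ with columns in $U$ and $D_{I_1}F=PZP_{V'}$. It arises from $PZP_{V'}$ by a left multiplication, so its rows lie in $V'$. Inequalities \eqref{near1} and \eqref{near2} give $|D_{I_1}(B^*-F)D_{J'}|\le3\delta\eta$. The columns of $B^*-F$ lie in $U$, so removing $D_{I_1}$ costs a factor at most $2$. \qed

\subsection{Proof of Proposition \ref{p:refit}}

Shrink each row of $F-L^+$ whose $|\cdot|_2$ norm exceeds $\eta/(4\sqrt\beta)$ down to that norm. If the resulting matrix has $|\cdot|$ norm below $\eta/4$, then less than a $\beta$ fraction of the rows were shrunk, and the other rows form the required set $I'$.

Suppose otherwise. After a further common shrinking, we obtain $\Delta=\diag(t)(F-L^+)$ with $t\in[0,1]^{d_1}$, $|\Delta|=\eta/4$, and all row norms at most $\eta/(4\sqrt\beta)$. The rows of $\Delta$ lie in $V'$. Put
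\[
N=\Delta D_{J'},\qquad N_0=(B^*-F)D_{J'}.
\]
These matrices have ranks at most $4r$ and $r$, and $|N_0|\le6\delta\eta$. We derive incompatible bounds on $\cL_\tau(N/2)$.

\emph{Upper bound.} By Lemma \ref{l:restrict}, $|F|\le2|FD_{J'}|\le2(\eta_0+6\delta\eta)\le3\eta_0$. Each row of $F$ is therefore feasible in the refitting step. By optimality and convexity in each row, the Huber loss of $F-\Delta$ is at most that of $F$. Separate the samples whose column is in $J'$ from the others, and use that $H_\tau$ is $\tau$-Lipschitz:
\[
\hL_\tau(N_0+N)-\hL_\tau(N_0)\le\frac\tau n\sum_{k=1}^n\bigl|(\Delta-N)[e_k]\bigr|.
\]
H\"older's inequality in each row and the flatness of $V'$ give $|\Delta-N|_1\le C\beta^{1-1/q}\eta$. Since $\Delta-N\in\eta\cM$, the right side is at most $C\delta^2\eta^2$ by \eqref{S1} and \eqref{param}. Also $\cL_\tau(\pm N_0)\le|N_0|^2/2\le C\delta^2\eta^2$. Thus \eqref{S2} yields $\cL_\tau(N_0+N)\le C\delta^2\eta^2$, and by convexity
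\begin{align}
\label{up}
\cL_\tau(N/2)\le\tfrac12\cL_\tau(N_0+N)+\tfrac12\cL_\tau(-N_0)\le C\delta^2\eta^2.
\end{align}

\emph{Lower bound.} By \eqref{ell}, $\ell_{ij}\ge0$, and $\ell_{ij}(x/2)\ge x^2/16$ for $|x|\le\tau$. Lemma \ref{l:restrict} gives $|N|\ge\eta/8$, and Lemma \ref{l:tail} applies to $\Delta$. Hence
\[
16\,\cL_\tau(N/2)\ge|N|^2-\tau^{2-q}|N|_q^q\ge\frac{\eta^2}{64}-C\delta^4\eta^2.
\]
For small $\delta$, this contradicts \eqref{up}. \qed

\subsection{Proof of Theorem \ref{t:det}}

The zero matrix is $\eta_0$-good. Suppose that a pass starts from an $\eta$-good $L$. By Propositions \ref{p:sub} and \ref{p:refit},
\[
|D_{I'}(B^*-L^+)D_{J'}|\le6\delta\eta+\eta/4\le\eta/2,
\]
where $\nu(I'^c)\le\beta$ and $\nu(J'^c)\le34\beta$. The rows of $L^+$ lie in $V'$. Thus $(L^+)^\top$ is $(\eta/2)$-good for $(B^*)^\top$. The hypotheses are invariant under transposition, so the argument can be repeated. When the procedure stops, $\eta<2\delta^{-6}\sigma\sqrt\rho$. \qed

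\section{Tools for proving Theorems \ref{t:main} and \ref{t:bounded}}
\label{app:tools}

\subsection{Derivation of \eqref{S1} and \eqref{S2}}

\begin{lemma}
\label{l:ulln}
Suppose that Assumption \ref{a:main}(i) holds. Let $f(x,z)$ be $1$-Lipschitz in $x$ with $f(0,z)=0$, and fix $s>0$. With probability at least $1-d^{-10}$,
\[
\sup_{M\in s\cM}\Bigl|\frac1n\sum_{k=1}^nf(M[e_k],\xi_k)-\E f(M[e_1],\xi_1)\Bigr|\le Cs\sqrt{\frac{rd}{n}},
\]
where $C$ is numerical.
\end{lemma}
\begin{proof}
Let $p=\log d$ and $m=n/\min(d_1,d_2)$, so that $1\le p\le m$. Apply symmetrization, the contraction inequality \cite[Theorem 4.12]{LT}, the comparison of Rademacher and Gaussian averages, and trace duality. They bound the $L_p$ norm of the supremum by
\[
\frac{Cs\sqrt{rd_1d_2}}{n}\bigl(\E\|G\|_\op^p\bigr)^{1/p},\qquad G=\sum_{k=1}^ng_kE_k,
\]
where the $g_k$ are independent standard Gaussian variables.

Let $N_1$ be the largest number of samples in one line, and $N_2$ the largest number at one position. Given the positions, $G$ has independent centered Gaussian entries. Their variances are at most $N_2$, and they sum to at most $N_1$ along each line. By \cite[Theorem 3.1]{BvH}, the conditional mean of $\|G\|_\op$ is at most $C(\sqrt{N_1}+\sqrt{N_2\log d})$. By Gaussian concentration, its conditional $L_p$ norm obeys a bound of the same form.

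The count $N$ of a line has $\E e^N\le e^{2m}$, and the count $N$ of a position has $\E d^N\le e^m$. There are at most $d^2\le e^{2m}$ lines, and at most as many positions. Hence, for $t\ge0$,
\[
\Prob(N_1\ge4m+t)\le e^{-t},\qquad \Prob(N_2\log d\ge3m+t)\le e^{-t}.
\]
It follows that $(\E\|G\|_\op^p)^{1/p}\le C\sqrt m$. Finally, $\sqrt{d_1d_2m}/n=\sqrt{d/n}$, and a random variable exceeds $e^{10}$ times its $L_p$ norm with probability at most $d^{-10}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sampling}]
Recall that $rd/n\le\rho$. Lemma \ref{l:ulln} with $f=|x|$ gives \eqref{S1}. With $f=\{H_\tau(z+x)-H_\tau(z)\}/\tau$, it gives \eqref{S2} for $\theta=0$, using one event for each pair $(\tau,s)$.

It remains to bound the effect of $\theta$. Put $a_k=\min\{1,|\theta_k|/\sigma\}$, so that $\frac1n\sum_ka_k^2\le\rho$. Since $\tau\ge\sigma$,
\[
|h_\tau(u+\theta_k)-h_\tau(u)|\le\min\{|\theta_k|,2\tau\}\le2\tau a_k\qquad\text{for all }u.
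\]
Hence $\theta$ changes $\hL_\tau(M)$ by at most $\frac{2\tau}n\sum_ka_k|M[e_k]|$. Let $t=\rho^{-1/2}$. The formula $H_t(x)=\max_{|b|\le t}(bx-b^2/2)$ gives $a_k|x|\le ta_k^2/2+H_t(x)/t$. Apply Lemma \ref{l:ulln} once more, with $f=H_t(x)/t\le x^2/(2t)$. For all $M\in\cM$,
\[
\frac1n\sum_{k=1}^na_k\bigl|M[e_k]\bigr|\le\frac{t\rho}2+\frac1{2t}+C\sqrt\rho\le C\sqrt\rho.
\]
This event involves none of $\theta,\tau,s$. Scaling $M$ by $s$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:examples}}

We repeatedly use that a product of two positive semidefinite quadratic forms is a sum of squares of quadratic forms.

For an admissible $\pE$, the function $x\mapsto\pE\langle x,v\rangle^4$ has second derivative $12\,\pE(\langle x,v\rangle\langle w,v\rangle)^2\ge0$ in the direction $w$. So $X\mapsto\pE|Xv|_4^4$ is convex, even, nonnegative and homogeneous of degree four, and its fourth root is a seminorm. Point evaluations at $|v|_2\le1$ are admissible. This gives the first part of \eqref{cert} and shows that $\sos$ is a norm. Deleting rows of $X$ removes nonnegative terms. If $\|M\|_\op\le1$, then $|v|_2^4-|Mv|_2^4$ is a sum of squares, so the substitution $v\mapsto Mv$ preserves admissibility. This gives the second part of \eqref{cert}.

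(i) The quadratic forms $\mu r|v|_2^2-(P_Uv)_i^2$ are positive semidefinite. Hence $\pE|P_Uv|_4^4\le\mu r\,\pE\bigl(|v|_2^2|P_Uv|_2^2\bigr)\le\mu r$.

(ii) For $X\in\R^{D\times r}$, define $\bar\psi(X)$ as in \eqref{sos}, with $v\in\R^r$ and the normalization $\pE(v^\top v)^2\le1$. It is a norm, it does not increase when columns are dropped, and $\bar\psi(X)\le D^{-1/4}\|X\|_{\mathrm F}$. Let $U$ be the column space of $X$. Writing $P_U=X\cdot(X^\top X)^{-1}X^\top$ and substituting as above, we see that
\begin{align}
\label{basis}
X^\top X\succeq\tfrac D4\,\mathrm{Id}\quad\Longrightarrow\quad\sos(P_U)\le2\bar\psi(X).
\end{align}
By \cite[Theorem 7.1]{BBH}, a standard Gaussian $D\times\lfloor\sqrt D\rfloor$ matrix $G$ has $\bar\psi(G)\le C$ with probability tending to one. Gaussian concentration gives $\E\bar\psi(G)\le C$, and the same holds with fewer columns.

A change of basis makes the rows of $X$ isotropic without changing $U$. As a vector, $X$ is then $C\Lambda$-subGaussian. The norm $\bar\psi$ is a supremum of linear functionals of Euclidean norm at most $D^{-1/4}$. Talagrand's comparison inequality \cite[Section 8.6]{Ver} therefore gives
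\[
\bar\psi(X)\le C\Lambda\bigl(\E\bar\psi(G)+tD^{-1/4}\bigr)
\]
with probability at least $1-2e^{-t^2}$. Take $t=D^{1/4}$. The hypothesis of \eqref{basis} holds with probability tending to one by \cite[Theorem 4.6.1]{Ver}.

(iii) Let $G\in\R^{D\times r}$ be standard Gaussian. Chevet's inequality and Gaussian concentration give $\max_{v^\top v=1}|Gv|_q\le C(1+\sqrt r\,D^{-1/q})\le C$ with probability tending to one. Also $\min_{v^\top v=1}|Gv|_2\ge1/2$ with probability tending to one. \qed

\section{Proof of Theorem \ref{t:main}}
\label{app:main}

Choose $\delta$ as in Theorem \ref{t:det}. Then choose $c$ so that $\rho\le c$ implies $K\beta^{1/2-1/q}\le\delta^2$. For $q=4$, this means $\beta=\delta^{-12}\rho$ and $c=\delta^{28}$. The pairs $(\tau,2\eta)$ visited by the estimator are deterministic and satisfy $\tau\ge\sigma$, and there are at most $T$ of them. By Proposition \ref{p:sampling}, the hypotheses of Theorem \ref{t:det} hold with probability at least $1-(T+2)d^{-10}$, on an event involving neither $B^*$ nor $\theta$. This proves \eqref{mainbound}.

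If $\xi_k=0$, the $T$ events attached to the passes coincide by homogeneity, because $\tau/\eta$ is constant. \qed

\section{Proof of Theorem \ref{t:bounded}}

Put $N(M)=\|M\|_*/\sqrt{5rd_1d_2}$. Choose $C'$ so that the penalty equals $\bar\lambda N(B)$ with $\bar\lambda=2C_1\tau\sqrt\rho$. Work on the event that \eqref{S2} holds for $s=20\bar\lambda$.

Suppose that $B^*-\tilde B\notin s\cM$. Shrink this matrix to a multiple $\Delta$ with $\max\{|\Delta|,N(\Delta)\}=s$. By convexity, the objective at $B^*-\Delta$ is at most its value at $B^*$. Decomposability of the nuclear norm gives
\[
\|B^*\|_*-\|B^*-\Delta\|_*\le2\sqrt{2r}\,\|\Delta\|_{\mathrm F}-\|\Delta\|_*.
\]
The entries of $\Delta$ are at most $2a\le\tau/2$ in absolute value, so $\cL_\tau(\Delta)\ge|\Delta|^2/4$ by \eqref{ell}. Together with \eqref{S2},
\[
\tfrac14|\Delta|^2\le\tfrac12\bar\lambda s+\bar\lambda\bigl(2|\Delta|-N(\Delta)\bigr).
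\]
Since $N(\Delta)\ge s-|\Delta|$, we obtain $\frac12\bar\lambda s\le3\bar\lambda|\Delta|-\frac14|\Delta|^2\le9\bar\lambda^2$. This contradicts $s=20\bar\lambda$. Hence $|\tilde B-B^*|\le s$. \qed

\section{Proof of Theorem \ref{t:lower}}

We use the inequality
\begin{align}
\label{triangle}
\err_{2\gamma}(M+M')\le\err_\gamma(M)+\err_\gamma(M'),
\end{align}
which follows by intersecting the retained sets.

\subsection{Proof of (a)}

First let $\eps\ge rd/n$. Then $\eps d\ge4$, so $\lfloor\eps d\rfloor\ge\rho d/4$. Take $B=\one\one^\top$, and obtain $B'$ by changing the sign of the $\lfloor\eps d\rfloor$ least sampled rows. These rows contain at most $\eps n$ samples. Both matrices lie in $\mathcal F_r$ by Proposition \ref{p:examples}(i), and $\err_{\rho/20}(B-B')>0$.

Now let $\eps<rd/n$. At least half of the rows contain at most $2n/d$ samples each. Among them, choose $r$ disjoint groups of $g=\lfloor d^2/(4n)\rfloor$ rows, which is possible because $rg\le d/4$. Note that $rg\ge rd^2/(8n)>\rho d/16$. The set $S_l$ of columns sampled in group $l$ has at most $d/2$ elements.

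Let $G$ and $\bar G$ be independent standard Gaussian $d\times r$ matrices. Obtain $X$ from $\bar G$ by setting the entries $(j,l)$ with $j\in S_l$ to zero. Then $X$ is the average of $\bar G$ and a sign-changed copy of $\bar G$, so $\bar\psi(X)\le C$ with probability tending to one. Since $\E X^\top X\succeq(d/2)\mathrm{Id}$ and $r\le\sqrt d$, the usual concentration of subGaussian Gram matrices gives $X^\top X\succeq(d/4)\mathrm{Id}$ with probability tending to one.

Obtain $G'$ from $G$ by changing the sign of the entries $(i,l)$ with $i$ in group $l$. Put $B=GX^\top$ and $B'=G'X^\top$. By \eqref{basis}, both lie in $\mathcal F_r$ with positive probability. For $i$ in group $l$, row $i$ of $B-B'$ is $2G_{il}$ times column $l$ of $X$. This row vanishes at all sampled positions, and almost surely it has at least $d/2$ nonzero entries. All other rows vanish. Hence $B$ and $B'$ agree on the sample, and $\err_{\rho/20}(B-B')>0$.

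In both cases, $tB$ and $tB'$ can produce the same data for every $t>0$. The last assertion follows from \eqref{triangle} as $t\to\infty$. \qed

\subsection{Proof of (b)}

It suffices to prove the bound for each of the two terms separately.

\emph{The contamination term.} Let $S$ consist of $\lceil4\gamma d\rceil\le5\gamma d$ rows, and let $s=\eps/(10\gamma)\le1$. The matrices $B=\sigma\one\one^\top$ and $B'=\sigma(\one+s\one_S)\one^\top$ lie in $\mathcal F_r$, and $\err_{2\gamma}(B-B')\ge\sigma s\sqrt\gamma$. Clean samples from them can be coupled, with equal positions, so that each response differs with probability at most $5\gamma s/2=\eps/4$.

By Markov's inequality, more than $\eps n$ responses differ with probability at most $1/4$. When $B^*=B'$, let the adversary substitute the coupled sample whenever its budget allows. When $B^*=B$, let it do nothing. The two laws of the data are then within total variation distance $1/4$. By \eqref{triangle}, under one of them the error is at least $\sigma s\sqrt\gamma/2$ with probability at least $3/8$.

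\emph{The sampling term.} Fix $X\in\R^{d\times r}$ with $X^\top X=d\,\mathrm{Id}$ and a certified $\kappa_0$-flat column space, and denote its rows by $x_j$. Draw $B^*=GX^\top$, where $G$ has i.i.d.\ $N(0,\sigma^2d/n)$ entries, and use no outliers. Let $B'=G'X^\top$ be a conditionally independent draw from the posterior. Given the data, row $i$ of $G-G'$ has law $N(0,2\Sigma_i)$, where
\[
\sigma^2\Sigma_i^{-1}=\frac nd\,\mathrm{Id}+\sum_{k:\,i_k=i}x_{j_k}x_{j_k}^\top.
\]
The trace of the right side has mean $2rn/d$. So, with probability at least $1/2$,
\[
\tr\,\Sigma_i\ge\frac{r^2}{\tr\,\Sigma_i^{-1}}\ge\frac{\sigma^2rd}{4n}.
\]
By the Paley--Zygmund inequality, the squared norm of a centered Gaussian vector exceeds half its mean with probability at least $1/12$. Thus each row of $B^*-B'$ has $|\cdot|_2^2\ge\sigma^2rd/(4n)$ with probability at least $1/24$. Consequently, with probability at least $1/48$, at least $d/48$ rows do.

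For small $\gamma$, at least half of these rows survive the deletion of $2\gamma d$ rows. By flatness, each keeps half of its norm after the deletion of $2\gamma d$ columns. Hence $\err_{2\gamma}(B^*-B')\ge c\sigma\sqrt{rd/n}$ with probability at least $1/48$. The pairs $(\hat B,B^*)$ and $(\hat B,B')$ have the same law, so \eqref{triangle} gives $\err_\gamma(\hat B-B^*)\ge c\sigma\sqrt{rd/n}$ with probability at least $1/96$. By Proposition \ref{p:examples}(ii), $B^*\in\mathcal F_r$ with probability tending to one, which completes the proof. \qed

\section{Proof of Theorem \ref{t:hard}}
\label{app:hard}

For (a), apply Theorem \ref{t:main} and Proposition \ref{p:examples}(iii) with $q=2/\alpha$, $\rho=2\eps$, $\eta_0=2\sqrt r$ and a sufficiently small constant $\sigma$.

For (b), suppose that such an estimator exists. We construct a test that contradicts Assumption \ref{a:psv} for $p=\sqrt{\eps/2}$. Split the input matrix into its upper and lower halves $X_1,X_2$, and put $Y=X_1X_2^\top$. Run the estimator, for its polynomial time bound, on $n$ random entries of $Y$. For each column $j$, let $S_j$ index the $\lceil2pd\rceil$ largest absolute entries of that column of $Y-\hat B$. Let $P$ be the orthogonal projection onto the column space of $X_1$. Declare that a vector is planted if $\|D_{S_j}P\|_\op\ge0.9$ for some $j$.

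\emph{Gaussian input.} By Proposition \ref{p:examples}(iii) and H\"older's inequality, with probability tending to one every set $S$ of this size has $\|D_SP\|_\op\le C(3p)^{1/2-1/q}$. This is below $0.9$ for small $\eps$.

\emph{Planted input.} Now $Y=G_1G_2^\top+z_1z_2^\top$, where $z_1,z_2$ are the halves of $z$. Let $\gamma=c\sqrt\eps$. With probability tending to one, the following all hold:
\begin{itemize}
\item each $z_l$ has at most $1.1pd$ nonzero entries, $|z_l|_2\ge0.99$ and $|z_l|_4^4\le4/p$;
\item at most $2p^2n=\eps n$ samples fall in the support of $z_1z_2^\top$;
\item there are $I,J$ with $\nu(I^c),\nu(J^c)\le\gamma$ and $|D_I(Y-\hat B-z_1z_2^\top)D_J|\le1/20$.
\end{itemize}
For small $c$, H\"older's inequality bounds $|D_{I^c}z_1|_2$ and $|D_{J^c}z_2|_2$ by $(4\gamma/p)^{1/4}\le0.1$. In particular, $|D_Jz_2|_2\ge1/2$. By averaging over $j\in J$, some column $j$ of $Y-\hat B$, divided by $z_{2j}\ne0$, is a vector $w$ with $|D_I(w-z_1)|_2\le0.1$.

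The union of $I^c$ and the support of $z_1$ has at most $2pd$ elements, and outside it $w$ has norm at most $0.1$. By the choice of $S_j$, also $|D_{S_j^c}w|_2\le0.1$. Therefore
\[
|D_{S_j^c}z_1|_2\le|D_{I^c}z_1|_2+|D_I(w-z_1)|_2+|D_{S_j^c}w|_2\le0.3.
\]
Since $z_1$ lies in the column space of $X_1$ and $|z_1|_2\ge0.99$, we get $\|D_{S_j}P\|_\op\ge0.9$. Both error probabilities of the test thus tend to zero. \qed

\end{document}
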